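\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thmm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{assm}{Assumption}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Sharp Limits On Detecting Switching Attacks In Linearized Traffic Flow Under Changing Driving Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ramp meter that takes its mode from a supervisor can be attacked by corrupting the switching command. A detector must tell such attacks apart from in-domain uncertainty and from real changes of driving pattern. Ghosh and Roy formulated robustness and sensitivity criteria for this task. We determine the best sensitivity-to-robustness ratio that any detector with one outlet sensor can achieve on a long road. The setting is the congested Aw--Rascle--Zhang model, linearized in both the state and the mode, with at least three equally spaced modes that share one density and one controller gain. As the road length $L$, measured in relaxation lengths, grows, the best ratio has order $e^{-2L}$ if the mode is constant or has a minimum dwell time. Under any fixed average dwell time, the order is $e^{-5L/2}$ for chatter bound two and $e^{-8L/3}$ for every larger chatter bound. Under unrestricted mode changes it is $e^{-4L}$, and we find the leading constant. A moving-horizon detector attains these rates. In contrast, under unrestricted changes, every finite bank of finite-gain affine detectors with a minimum residual has ratio zero. Finally, the orders of the upper bounds carry over to the nonlinear model with unequal gains of one sign, in the limit of closely spaced modes, if the chatter bound is doubled and the known demand may vary in time.
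\end{abstract}

\section{Introduction}
Rain, incidents and driver behavior move a freeway from one fundamental diagram to another. Hierarchical traffic control responds by letting a supervisor choose among several ramp metering laws. An adversary who corrupts this choice can cause congestion or unsafe headways without touching any sensor.

Ghosh and Roy \cite{GR} study the detection of such switching attacks for the Aw--Rascle--Zhang (ARZ) model when the traffic mode is unknown. They run one observer per mode and use the smallest output error as the residual. They require the residual energy to be at most $\Upsilon_5$ times the uncertainty energy when there is no attack, and at least $\Upsilon_6$ times the attack energy when there is no uncertainty. Since a residual can be rescaled, the quality of a detector is the ratio $\Upsilon_6/\Upsilon_5$.

In this work, we ask how large this ratio can be made by any detector when the mode changes in time. A change of mode acts on the whole road, including the stretch next to the sensor. An attack enters at the inlet, and its jumps are damped exponentially before they are measured. Brief changes of mode can therefore imitate an attack, and the best ratio depends on how many of them can occur in quick succession.

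\subsection{Related works}
Observer-based attack detection for traffic PDEs was developed in \cite{RD}, and detector banks for compromised switching in \cite{GR23,GR}. Theorem 1 of \cite{GR} gives sufficient design conditions for each fixed mode. As printed, its sensitivity condition requires a matrix with two positive diagonal entries to be negative semidefinite, so it supplies no value of $\Upsilon_6$ to compare with. We use only the model and the criteria of \cite{GR}.

For a known finite-dimensional linear plant with additive faults, maximizing the ratio is the $\mathcal H_-/\mathcal H_\infty$ problem, whose solution is classical \cite{Ding,Liu,LZ}. Our constant-mode value is the PDE counterpart of that solution and serves as a baseline. Limits of detection based on indistinguishable trajectories appear in \cite{PDB}. Finite-window input-output relations for diagnosing hyperbolic systems are constructed in \cite{FD}. For hidden-mode plants, \cite{YZF} treats estimation under switching attacks, and \cite{DKE} diagnoses modes under a long dwell time. Our detector is a least-squares form of the receding-horizon model invalidation of \cite{HO}.

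Two ideas in the proofs come from the theory of phase transitions. We charge an energy to each passage between admissible values, in the spirit of \cite{MM}. The balance that produces the power $2/3$ below resembles the one in \cite{Mu}.

\subsection{Research gap and contribution}
The works above do not give the optimal ratio when the mode is unknown and changing. Treating both the mode and the attack as arbitrary additive inputs gives only the value zero, because there is a single sensor. A positive answer must use the fact that both take finitely many values. Our contributions are as follows. The first three concern the jointly linearized model under Assumption~\ref{as}, with a common gain.
\begin{enumerate}
\item We find the order of the optimal ratio on long roads for every integer chatter bound, and its leading constant for constant and for unrestricted modes (Theorem~\ref{main}). The upper bounds cover nonlinear and noncausal detectors.
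\item We give a causal finite-memory detector that attains these rates and meets all four performance criteria of \cite{GR}.
\item We show that under unrestricted mode changes no finite minimum-residual bank of finite-gain affine detectors is both robust and sensitive (Theorem~\ref{bank}).
\item We extend the orders of the upper bounds to the nonlinear model, in the limit of closely spaced modes, with a doubled chatter bound and a time-varying known demand (Theorem~\ref{nonlin}).
\end{enumerate}

Section~\ref{pf} sets up the problem. Section~\ref{dd} gives the detector and the theorems. Section~\ref{cs} constructs the worst-case attacks, and Section~\ref{con} concludes. The remaining proofs are in the appendix.

\textbf{Notations}: $\|\cdot\|_2$ is the $L^2$ norm over all variables, and $\|\eta(t)\|^2=\int_0^L(\eta_q^2+\eta_v^2)\,dx$. We write $s=\partial_t$, so that $e^{s\theta}f=f(\cdot+\theta)$, and identify a convolution with its symbol. Piecewise constant signals have finitely many jumps on bounded intervals. Unless stated otherwise, $c,C>0$ do not depend on $L$, and $o(1)$, $\sim$ and $\asymp$ refer to $L\to\infty$.

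\section{Problem Framework}\label{pf}
\subsection{Multi-modal traffic model under attack}
Following \cite{GR}, the flux $q$ and velocity $v$ on $[0,L]$ obey the ARZ model \cite{AR} with mode $\alpha(t)\in\{1,\dots,m\}$:
\begin{align}
&q_t+vq_x=\frac qv\Big[(\gamma p-v)v_x+\frac{v_f^\alpha-p-v}{\tau}\Big]+\eta_q,\label{n1}\\
&v_t=(\gamma p-v)v_x+\frac{v_f^\alpha-p-v}{\tau}+\eta_v,\qquad p=v_f^\alpha\Big(\frac{q}{\rho_mv}\Big)^\gamma,\label{n2}\\
&q(0,t)=q_s+U_\sigma+\delta,\qquad y=q(L,t)=\rho_\star v(L,t).\label{n3}
\end{align}
Here $q_s$ is the known demand and $\eta=(\eta_q,\eta_v)$ is the uncertainty. The metering laws are $U_i=k^i(y-q_\star^i)$, where $q_\star^i$ is the equilibrium flux of mode $i$. The supervisor commands $\sigma(t)$, the adversary substitutes $\tilde\sigma(t)$, and $\delta=U_{\tilde\sigma}-U_\sigma$.

\begin{assm}\label{as}
There are $m\ge3$ modes with a common desired density $\rho_\star$ and equally spaced fluxes $q_\star^i=q_\star+(i-2)\kappa$, $\kappa>0$. Traffic is congested: the equilibrium velocity $v_\star>0$ and pressure $p_\star$ of the reference mode $2$ satisfy $h:=\gamma p_\star/v_\star-1>0$.
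\end{assm}

The modes tabulated in \cite{GR} have this form, with $m=3$. We measure time in units of $\tau$ and length in units of the relaxation length $\tau v_\star$, and take all norms in these units. Put
\[
a=\frac h{1+h},\qquad T=L+\frac Lh,\qquad \mu=\frac{e^L}{1+h},\qquad \Lambda^2=\frac{1+a^2\rho_\star^2}{2}\,e^{2L}.
\]

In \cite{GR} the model is linearized in each mode separately. To follow the state through a change of mode, we linearize in the state and the mode together. Write $q=q_\star+\kappa\tilde q$ and $\rho_\star v=q_\star+\kappa V$, and use the Riemann variable $W=(1+h)\tilde q-hV$, as in \cite{YK}. Let $y,q_s,\delta,\eta$ now denote deviations divided by $\kappa$, and let $b=\alpha-2$. To first order in $\kappa$ we have $\rho_\star(v_f^\alpha-p-v)=\kappa(b-W)$, and hence
\begin{align}
&W_t+W_x=b-W+n_1,\qquad V_t-hV_x=b-W+n_2,\label{l1}\\
&W(0,t)+hV(0,t)=(1+h)(u+\delta),\qquad W(L,t)=V(L,t)=y,\label{l2}
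\end{align}
where $n_1=(1+h)(\eta_q-a\rho_\star\eta_v)$ and $n_2=\rho_\star\eta_v$. In this linear model we take a common gain $k^i=k\ne0$. The commanded inflow is then $u=q_s+k(y-\sigma+2)$, and
\[
\delta=k(\sigma-\tilde\sigma)\in\mathcal D:=\{0,\pm\Delta,\dots,\pm B\Delta\},\qquad \Delta=|k|,\quad B=m-1 .
\]
We use the usual $L^2$ solutions, defined along characteristics \cite{BC}.

\subsection{Driving patterns and performance criteria}
Fix an average dwell time $\tau_D>0$. For a chatter bound $N\in\{0,1,2,\dots,\infty\}$, let $\mathcal A_N$ be the set of piecewise constant mode signals with at most $N+(t_2-t_1)/\tau_D$ switches in each interval $[t_1,t_2]$ \cite{HM}. Thus $\mathcal A_0$ consists of the constant modes, $\mathcal A_1$ imposes the minimum dwell time $\tau_D$, and $\mathcal A_\infty$ imposes no restriction. Mode signals on $[0,\infty)$ are extended as constants to the left. The commands $\sigma,\tilde\sigma$ are arbitrary piecewise constant signals. In particular, the supervisor need not have identified $\alpha$.

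A \emph{detector} is any map from the signals $(y,\sigma,q_s)$ to a measurable residual $r$. The two energy criteria of \cite{GR} are the following.

\textbf{Robustness:} whenever $\delta=0$,
\begin{equation}\label{rob}
\int_0^\infty r^2dt\le\Upsilon_5\int_0^\infty\big[\|\eta(t)\|^2+\eta_q^2(L,t)\big]dt+\epsilon .
\end{equation}

\textbf{Sensitivity:} whenever $\eta=0$,
\begin{equation}\label{sen}
\int_0^\infty r^2dt\ge\Upsilon_6\int_0^\infty\delta^2dt-\epsilon .
\end{equation}
The constants $\Upsilon_5>0$, $\Upsilon_6\ge0$ and $\epsilon\ge0$ must not depend on the signals. The two stability criteria of \cite{GR}, exponential and anomaly/uncertainty-to-residual stability, both follow from
\begin{equation}\label{sta}
r^2(t)\le\Upsilon_4\sup_{t'\ge0}\big[\delta^2(t')+\|\eta(t')\|^2\big].
\end{equation}

Let $\varrho_N$ be the supremum of $\Upsilon_6/\Upsilon_5$ over all detectors that satisfy \eqref{rob}--\eqref{sen} for \eqref{l1}--\eqref{l2}, for all $\alpha\in\mathcal A_N$, from the zero initial state. This definition requires neither causality nor \eqref{sta}.

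\section{Optimal Detection Scheme}\label{dd}
\subsection{Input-output relation}
We first eliminate the state. Let
\[
A(x,s)=e^{(s+1)x}-\int_0^xe^{-sx'/h}e^{(s+1)(x-x')}dx'=\frac{se^{(s+1)x}+ae^{-sx/h}}{s+a},
\]
and define
\[
F=\frac{A(L,s)+he^{-sL/h}}{1+h},\quad K=\int_0^L\frac{A(x,s)-e^{-sx/h}}{1+h}dx,\quad D\eta=\int_0^L\frac{A(x,s)n_1-e^{-sx/h}n_2}{1+h}dx .
\]
At time $t$, each of these operators uses its argument only on $[t-L/h,t+L]$. We write $\|D(i\omega)\|$ for the norm of the symbol of $D$ as a functional on $L^2(0,L)^2$, and $\|D\|$ for its supremum over $\omega$.

\begin{lemm}\label{io}
\begin{enumerate}
\item[(i)] Every solution of \eqref{l1}--\eqref{l2} satisfies, for almost all $t\ge L/h$,
\begin{equation}\label{par}
z:=Fy-u=\delta+Kb+D\eta .
\end{equation}
\item[(ii)] Let $b$ be piecewise constant and $\eta$ smooth, both with compact support. Then \eqref{l1} has a Lipschitz solution with compact support in $t\in\mathbb R$, with $W=V=0$ at $x=L$, and with inflow $\tilde q(0,\cdot)=-Kb-D\eta$.
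\item[(iii)] We have $K=s\Phi$. Both $K$ and $\Phi$ have bounded kernels, and that of $\Phi$ is nonnegative with mass $S=(e^L-1-L)/h$. Moreover,
\begin{equation}\label{ode}
(s+a)(s+1)\Phi=\mu e^{sL}(1+R),
\end{equation}
where $R$ is a superposition of delays in $[L,T]$ with total variation $\|R\|\le(2+L)/\mu$.
\item[(iv)] We have $\|D\|\sim\Lambda$. There is $C_0$, independent of $L$, such that uniformly in $\omega\neq0$,
\[
\|D(i\omega)\|^{-2}\le(1+o(1))\,\Lambda^{-2}(1+C_0\omega^{-2}).
\]
\end{enumerate}
\end{lemm}

We will also use a standard \emph{chattering approximation}. Any compactly supported $b$ with $|b|\le B'$ is the weak-$*$ limit of piecewise constant signals $b_n$ with values in $\{0,\pm B'\}$ and a common compact support. Since the kernels are bounded and compactly supported, dominated convergence gives $Kb_n\to Kb$ and $\Phi b_n\to\Phi b$ in $L^2$.

\subsection{Detector and analytic guarantees}
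The value $z(t)$ is available at time $t+L$, and $Kb=K\alpha$ because $K$ annihilates constants. The detector fits a whole driving pattern to $z$ on a window of length $H$:
\begin{equation}\label{det}
r^2(t)=\frac1H\inf_{\hat\alpha\in\mathcal A_N}\int_{t-L-H}^{t-L}(z-K\hat\alpha)^2dt'\qquad(t\ge T+H),
\end{equation}
with $r(t)=0$ for $t<T+H$. For $N=\infty$, the chattering approximation makes this a convex least-squares problem with the constraint $1\le\hat\alpha\le m$.

\begin{thmm}\label{main}
Consider \eqref{l1}--\eqref{l2} under Assumption~\ref{as} with a common gain $k\ne0$. Fix $h,\rho_\star,k,m,\tau_D$ and $N$. As $L\to\infty$,
\begin{align*}
&\varrho_0\sim\frac{2}{1+a^2\rho_\star^2}\,e^{-2L},&&\text{[constant mode]}\\
&\varrho_1\asymp e^{-2L},&&\text{[minimum dwell time]}\\
&\varrho_2\asymp e^{-5L/2},\qquad\varrho_N\asymp e^{-8L/3}\quad(3\le N<\infty),&&\text{[average dwell time]}\\
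&\varrho_\infty\sim\frac{h(1+h)k^2}{12(m-1)^2(1+a^2\rho_\star^2)}\,e^{-4L}.&&\text{[unrestricted changes]}
\end{align*}
For a suitable $H$, the detector \eqref{det} satisfies \eqref{rob}--\eqref{sta} from every initial state and attains $\varrho_N$ up to a constant factor. For $N=0$ and $N=\infty$ the factor is $1+o(1)$. Also, for every $L>0$ and every $N$, some $H$ gives \eqref{rob}--\eqref{sta} with $\Upsilon_6>0$.
\end{thmm}

The exponents do not depend on $\tau_D$. The spacing $\kappa$ does not appear at all, since it scales the attack and the mode changes alike. The next result shows that for $N=\infty$ a finite bank cannot replace the fit in \eqref{det}.

\begin{thmm}\label{bank}
In the setting of Theorem~\ref{main}, fix any $L>0$. Let $r=\min_{j\le n}|\zeta^j|$, where each $\zeta^j$ is affine in $y$ for fixed $\sigma,q_s$. Suppose that, for $\alpha=\sigma=2$ and $q_s=\eta=0$, the maps from an additive input $\delta$ to the $\zeta^j$ have finite incremental $L^2$ gain. If \eqref{rob}--\eqref{sen} hold for all $\alpha\in\mathcal A_\infty$, then $\Upsilon_6=0$.
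\end{thmm}

Define $\varrho_N^{\rm nl}$ like $\varrho_N$, but for the nonlinear model \eqref{n1}--\eqref{n3} started at $(q_\star,v_\star)$. Here the known demand may vary in time. Solutions may have contact discontinuities, that is, jumps of $q$ along vehicle paths across which $v$ is continuous. Such jumps arise whenever the inflow jumps.

\begin{thmm}\label{nonlin}
Under Assumption~\ref{as}, fix the reference mode and any gains with $k^1k^3>0$. For all large $L$,
\[
\limsup_{\kappa\to0}\varrho^{\rm nl}_N\le Ce^{-\theta_NL},
\]
where $\theta_N=2$ for $N\le3$, $\theta_N=5/2$ for $N=4,5$, $\theta_N=8/3$ for $6\le N<\infty$, and $\theta_\infty=4$.
\end{thmm}

The trajectories that prove Theorem~\ref{nonlin} have $y\equiv q_\star$ and $\sigma\equiv2$, so a supervisor that reads only $y$ sees no change. Lemma~\ref{io} and the three theorems are proved in the appendix, using the attacks of the next section.

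\section{Worst-Case Attacks}\label{cs}
We keep $\sigma\equiv2$ and let $\tilde\sigma\in\{1,2,3\}$. The attack then has three levels $-d_-<0<d_+$. In the linear model $d_\pm=\Delta$. In the nonlinear model at $y=q_\star$, we have $\{d_+,-d_-\}=\{k^1,-k^3\}$ in units of $\kappa$.

An \emph{event} is a pair $(\delta,b)$ of compactly supported piecewise constant signals such that $b$ is integer-valued, $\delta\not\equiv0$ takes only these three levels, and $\int\delta=0$. From now on $b$ denotes the difference of two driving patterns. Set
\[
\xi=\delta-Kb,\qquad X(t)=\int_{-\infty}^t\delta-\Phi b(t),\qquad\mathcal J(\delta,b)=\frac{\|\xi\|_2^2+C_0\|X\|_2^2}{\|\delta\|_2^2}.
\]
Then $X'=\xi$, and $X$ has compact support.

\begin{lemm}\label{twin}
Let $(\delta,b)$ be an event. Suppose that every finite sum of sufficiently separated translates of $b$ equals $\alpha^{\rm B}-\alpha^{\rm A}$ for some $\alpha^{\rm A},\alpha^{\rm B}\in\mathcal A_N$. Then
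\[
\varrho_N\le(1+o(1))\Lambda^{-2}\mathcal J(\delta,b),
\]
with $o(1)$ independent of the event. If one can take $\alpha^{\rm A}\equiv2$, the same bound holds for $\limsup_{\kappa\to0}\varrho_N^{\rm nl}$, with the levels of the nonlinear model.
\end{lemm}

The proof is in the appendix. As a baseline, take $b=0$ and let $\delta$ consist of two adjacent pulses of areas $\beta$ and $-\beta$. Then $\mathcal J=1+O(\beta^2)\to1$ as $\beta\to0$. This event is admissible for every $N$.

\subsection{Case study I: Short bursts}
Let $\psi$ consist of a positive trapezoid of height $d_+$, a gap of length $G\ge0$, and a negative trapezoid of depth $d_-$. Both trapezoids have side slopes $\pm\mu$ and area $\beta$, where $\mu^{-1/2}\le\beta\le1$. Define $b(t+L)=\psi'(t)/\mu\in\{0,\pm1\}$, and let $\delta(t)$ be the level nearest to $\psi(t)$.

Rounding preserves the integral over each side of a trapezoid. Hence $\int\delta=0$ and $\|\delta\|_2^2=\beta(d_++d_-)$. Also, $\delta-\psi$ and its primitive are bounded and supported on the sides, so their squared norms are $O(1/\mu)$. The primitive $\Psi$ of $\psi$ satisfies $\|\Psi\|_2^2\le C\beta^2(\beta+G)$.

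Put $P=s^2/((s+a)(s+1))$. By \eqref{ode}, $Kb=(1+R)P\psi$ and $\Phi b=(1+R)P\Psi$. On the imaginary axis, $|P|\le1$ and $|s(1-P)|\le2$. Therefore
\[
\|\psi-Kb\|_2\le2\|\Psi\|_2+\|R\|\,\|\psi\|_2,\qquad\|\Phi b\|_2\le(1+\|R\|)\|\Psi\|_2,
\]
and so $\mathcal J\le C[(\mu\beta)^{-1}+\beta(\beta+G)+\|R\|^2]$. We make two choices:
\begin{align}
G=4\tau_D,\quad\beta=\mu^{-1/2}&\quad\Longrightarrow\quad\mathcal J\le C\mu^{-1/2},\label{b2}\\
G=0,\quad\beta=\mu^{-1/3}&\quad\Longrightarrow\quad\mathcal J\le C\mu^{-2/3}.\label{b3}
\end{align}
In \eqref{b2}, $b$ has two clusters of two pulses. In \eqref{b3} the two middle sides merge, so $b$ has one cluster of three pulses.

Let $\alpha^{\rm A},\alpha^{\rm B}$ take values in $\{2,3\}$ and agree between pulses. A pulse of either sign is produced by switching one of them at its start and the other at its end. It thus costs one switch of each signal. Clusters of $j$ switches that are at least $j\tau_D$ apart are allowed in $\mathcal A_j$. Hence \eqref{b2} is admissible for $N\ge2$, and \eqref{b3} for $N\ge3$. If $\alpha^{\rm A}\equiv2$, a pulse costs two switches of $\alpha^{\rm B}$, and these thresholds become $4$ and $6$.

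\subsection{Case study II: Slow sweeps}
Under unrestricted changes, a drifting pattern can hide a constant attack for a time of order $e^L$, and only the reversals leave a trace. Fix an amplitude $B'\in\{1,B\}$, and put $d=\max d_\pm$ and $Z=(1-\|R\|)\mu B'-3d$.

Let $f$ be continuous and periodic, with plateaus at $d_+$ and $-d_-$ joined by ramps of slope $\pm2Z$. Choose the plateau lengths so that a primitive $Q$ of $f$ oscillates between $-Z/a$ and $Z/a$. Define a periodic $b$ through the Neumann series for
\[
\mu e^{sL}(1+R)b=f'+(1+a)f+aQ .
\]
Comparing Fourier coefficients in \eqref{ode} gives $\Phi b=Q$ and $Kb=f$.

On a plateau, $|f'+aQ|\le Z$. On a descending ramp, $f'=-2Z$ and $Q$ is within $d^2/(4Z)$ of $Z/a$, so $|f'+aQ|\le Z+d$ for large $L$. Ascending ramps are symmetric. The right side above is therefore at most $Z+3d$ in modulus, which gives $|b|\le B'$.

Let $\delta$ be the level nearest to $f$. Rounding again preserves the integral over each part of a ramp between adjacent levels. Over one period,
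\[
\int\delta^2=\frac{2Z}{a}(d_++d_-),\qquad\int(\delta-f)^2=\frac{d_+^3+d_-^3}{12Z}.
\]
The primitive of $\delta-f$ that vanishes on the plateaus has squared integral $O(Z^{-3})$ per period.

Now restrict $\delta$ and $b$ to $n$ full periods, starting at a zero of $Q$. Inside these periods $\xi$ and $X$ are unchanged, and outside they vanish, except within distance $T$ of the two ends. The end contributions are bounded independently of $n$. Take $n$ large, and then apply the chattering approximation to $b$. This gives events with
\begin{equation}\label{sw}
\mathcal J\le(1+o(1))\frac{a}{24\mu^2B'^2}\cdot\frac{d_+^3+d_-^3}{d_++d_-}.
\end{equation}
For $B'=B$ they are admissible in $\mathcal A_\infty$, with $\alpha^{\rm A},\alpha^{\rm B}\in\{1,m\}$. For $B'=1$ one can take $\alpha^{\rm A}\equiv2$.

\section{Conclusion}\label{con}
We determined how far the sensitivity and robustness guarantees of \cite{GR} can be pushed on long roads, for the jointly linearized ARZ model with equally spaced modes and a common gain. A minimum dwell time costs only a constant factor relative to a constant mode. An average dwell time with chatter bound at least two costs a factor exponential in the road length, and unrestricted changes double the constant-mode exponent. A moving-horizon fit of the driving pattern attains each rate. For the nonlinear model we proved upper bounds only, and only in the limit of closely spaced modes. A matching nonlinear detector and the leading constants for $1\le N<\infty$ remain open.

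\section*{Appendix}
\subsection*{Proof of Lemma~\ref{io}}
Integrating \eqref{l1} along characteristics from $x=L$ gives
\begin{align*}
W(x)&=e^{(s+1)(L-x)}y-\int_x^Le^{(s+1)(x'-x)}(b+n_1(x'))\,dx',\\
V(x)&=e^{-s(L-x)/h}y+\frac1h\int_x^Le^{-s(x'-x)/h}(b-W(x')+n_2(x'))\,dx'.
\end{align*}
Substituting the first formula into the second and exchanging integrals yields $W(0)+hV(0)=(1+h)(Fy-Kb-D\eta)$. This is (i). The same formulas with $y=0$ define the solution in (ii). It is Lipschitz because $b$ enters only through time integrals.

The kernel of $A(x,s)$ is a point mass at the advance $x$ plus a bounded density. After integration in $x$, the kernel of $K$ is therefore bounded. The closed form of $A$ gives $K=s\Phi$ with
\[
(1+h)\Phi=\int_0^L\frac{e^{(s+1)x}-e^{-sx/h}}{s+a}dx=\int_0^L\!\!\int_{-x/h}^xe^{a(\theta+x/h)}e^{s\theta}\,d\theta\,dx .
\]
This kernel is bounded and nonnegative, and $\Phi(0)=S$. Multiplying by $(s+a)(s+1)$ gives \eqref{ode}, with
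\[
\mu e^{sL}R=-1+ae^{-sL/h}-\frac1{1+h}\int_0^Le^{-sx/h}dx .
\]
This proves (iii).

At $s=i\omega$, the functional $D$ pairs $(\eta_q,\eta_v)$ with $\frac{s}{s+a}e^{(s+1)x}(1,-a\rho_\star)+O(1)$. Thus, uniformly in $\omega$,
\[
\|D(i\omega)\|=\frac{\Lambda|\omega|}{\sqrt{\omega^2+a^2}}+O(\sqrt L).
\]
This gives $\|D\|\sim\Lambda$, and the bound in (iv) for $|\omega|\ge1$. For $|\omega|\le1$, restrict to $\eta_q=\rho_\star\eta_v$, so that $n_1=n_2$. Since $|A-e^{-sx/h}|\ge(e^x-1)|s/(s+a)|$, we get $\|D(i\omega)\|\ge c\Lambda|\omega|$. This completes (iv). \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{twin}}
Here $L$ is fixed, and $O(\cdot)$ may depend on it. In Fourier variables, let $\hat\eta=D(i\omega)^*\hat\xi/\|D(i\omega)\|^2$. This solves $D\eta=\xi$, and Lemma~\ref{io}(iv) gives
\[
\|\eta\|_2^2\le E_0:=(1+o(1))\Lambda^{-2}\mathcal J\|\delta\|_2^2 .
\]
Fix $\epsilon'>0$. By density, there is $\eta^0\in C_c^\infty((0,L)\times\mathbb R)^2$ with $\|\eta^0\|_2\le\sqrt{E_0}+\epsilon'$ such that $\xi^0=\xi-D\eta^0$ satisfies $\|\xi^0\|_2\le\epsilon'$. The function $\xi^0$ is piecewise Lipschitz and has compact support.

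Let $(\tilde q^0,V^0)$ be the solution of Lemma~\ref{io}(ii) for $(b,\eta^0)$. Its inflow is $\xi^0-\delta$. Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes near $x=L$.

\textbf{Linear model.} The pair $(\tilde q^0-\chi(x)\xi^0(t-x),\,V^0)$ has zero outlet values, inflow $-\delta$, and compact support in time. It solves \eqref{l1} with input $b$ and an uncertainty $\eta=\eta^0+O(|\xi^0(t-x)|)$ that vanishes near $x=L$.

Take $n$ widely separated translates of this solution, all supported in $t>0$. Let scenario A start from zero, with mode $\alpha^{\rm A}$, the $n$ translated attacks, and $q_s=\eta=0$. Adding the translates to it gives a scenario B with mode $\alpha^{\rm B}$ and the same initial state. The output is unchanged, hence so is $u$, and the inflow of B is exactly $u$. Thus B is attack-free and produces the same residual as A. By \eqref{rob}--\eqref{sen},
\begin{equation}\label{two}
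\Upsilon_6\,n\|\delta\|_2^2-\epsilon\le\Upsilon_5\,n\big(\sqrt{E_0}+O(\epsilon')\big)^2+\epsilon .
\end{equation}
Let $n\to\infty$ and then $\epsilon'\to0$.

\textbf{Nonlinear model.} Take the demand $q_\star-\kappa\delta$. Scenario A has $\alpha\equiv2$, the attack $\kappa\delta$ and no uncertainty. It stays exactly at $(q_\star,v_\star)$. For scenario B, put $\alpha=2+b$ and
\[
v=1+\kappa V^0/\rho_\star,\qquad q=q_\star+\kappa\big[\tilde q^0-\chi(x)\xi^0(\phi(x,t))\big].
\]
Here $\phi$ is the entry time of the vehicle at $(x,t)$, so $\phi_t+v\phi_x=0$ and $\phi(0,t)=t$. For small $\kappa$, $v$ is positive and Lipschitz, and $\phi_t=1+O(\kappa)$. The only jumps are contact discontinuities. The conditions \eqref{n3} hold exactly, with $y\equiv q_\star$ and no attack.

Define the uncertainty of B as the defect in \eqref{n1}--\eqref{n2}. Those equations differentiate $q$ only through $\partial_t+v\partial_x$, which annihilates $\xi^0(\phi)$. Taylor expansion therefore shows that the defect is
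\[
\kappa\big[\eta^0+O(|\xi^0(\phi)|)+O(\kappa)\big],
\]
where only the last constant depends on $\eta^0$. The defect vanishes outside a fixed time interval and is $O(\kappa^2)$ near $x=L$. Repeat the event $n$ times. After division by $\kappa^2$, we obtain \eqref{two} with $O(\epsilon')+O(\kappa)$ in place of $O(\epsilon')$ and $\epsilon/\kappa^2$ in place of $\epsilon$. Let $n\to\infty$, then $\kappa\to0$, then $\epsilon'\to0$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{nonlin} and of the upper bounds in Theorem~\ref{main}}
Apply Lemma~\ref{twin} to the baseline event and to \eqref{b2}, \eqref{b3} and \eqref{sw}. Use $B'=1$ for Theorem~\ref{nonlin}. For Theorem~\ref{main}, use $B'=B$ and $d_\pm=\Delta$. Then \eqref{sw} gives
\[
\varrho_\infty\le(1+o(1))\frac{a\Delta^2}{24\mu^2B^2\Lambda^2},
\]
which is the stated constant. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of the remaining claims of Theorem~\ref{main}:}
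\subsection*{Stability and robustness}
Taking $\hat\alpha=\alpha$ in \eqref{det} and using \eqref{par}, we bound $r^2(t)$ by the mean of $(\delta+D\eta)^2$ over the window. This gives \eqref{sta} with $\Upsilon_4=2+2\|D\|^2(1+T/H)$. For $\delta=0$, integration in $t$ gives \eqref{rob} with $\Upsilon_5=\|D\|^2\sim\Lambda^2$.

\subsection*{Reduction of sensitivity to a window inequality}
Let $\eta=0$, $b=\hat\alpha-\alpha$ and $f=Kb$. Then $z-K\hat\alpha=\delta-f$. Write $\mathcal E(I)=\int_I(\delta-f)^2$. We will find $\lambda>0$ and $\ell\ge0$ such that
\begin{equation}\label{win}
\mathcal E([t_1,t_2])\ge\lambda\int_{t_1+\ell}^{t_2-\ell}\delta^2
\end{equation}
for all $t_2-t_1\ge2\ell$, all $\mathcal D$-valued $\delta$, and all $\alpha,\hat\alpha\in\mathcal A_N$. Integrating over the position of the window then gives \eqref{sen} with
\[
\Upsilon_6=\lambda(1-2\ell/H),\qquad\epsilon=\lambda B^2\Delta^2(T+H).
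\]
For $N=0$ we have $f=0$, so $\lambda=1$ and $\ell=0$ work.

\subsection*{Sensitivity under unrestricted changes}
Since $|b|\le B$, the primitive $Q=\Phi b$ of $f$ satisfies $|Q|\le SB$. By \eqref{ode} and $aS\le\mu$,
\[
|f'|\le M:=(2+\|R\|)\mu B+2B\Delta\qquad\text{wherever }|f|\le B\Delta .
\]
Fix $\theta\in(0,1/4]$. Call a time \emph{matched} if $\delta\ne0$ and $|\delta-f|<\theta\Delta$. At all other times, $\delta^2\le B^2\theta^{-2}(\delta-f)^2$.

Each matched time lies in a component $I$ of $\{|f|>\theta\Delta\}$. On $I$ the sign of $f$ is fixed, so $\int_I|f|\le2SB$ and $|I|\le\ell:=2SB/(\theta\Delta)$. Hence a component that meets $[t_1+\ell,t_2-\ell]$ lies in $[t_1,t_2]$.

Let $j\Delta$ be the largest $|\delta|$ at a matched time in $I$. At matched times $|\delta|\le|f|/(1-\theta)$, so those in $I$ contribute at most $2j\Delta SB/(1-\theta)$ to $\int\delta^2$. On the other hand, $|f|$ climbs from $\theta\Delta$ to $(j-\theta)\Delta$ and returns within $I$, at speed at most $M$. Thus
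\[
\mathcal E(I)\ge\frac2M\int_{\theta\Delta}^{(j-\theta)\Delta}\dist(x,\Delta\mathbb Z)^2dx=\frac{2\Delta^3}{M}\Big(\frac j{12}-\frac{2\theta^3}3\Big)\ge\frac{j\Delta^3(1-8\theta^3)}{6M}.
\]
Summing over the components proves \eqref{win} with
\[
\frac1\lambda=\frac{B^2}{\theta^2}+\frac{12MSB}{\Delta^2(1-\theta)(1-8\theta^3)} .
\]
This holds for every $L$ and every $N$, so $\theta=1/4$ and $H=4\ell$ always give $\Upsilon_6>0$. For large $L$, take $\theta=1/L$ and $H=L\ell$. Since $M\sim2\mu B$ and $S\sim\mu/a$, we obtain $\Upsilon_6\sim a\Delta^2/(24\mu^2B^2)$. This matches the upper bound on $\varrho_\infty$.

\subsection*{Sensitivity under a finite chatter bound}
Let $\nu=0$, $1/2$ or $2/3$ according as $N=1$, $N=2$ or $3\le N<\infty$. For a unit interval $I$, put $I'=I+[-1,1]$ and $I''=I+[-T-2,T+2]$. We claim that, for large $L$,
\begin{equation}\label{loc}
\int_I\delta^2\le C\mu^\nu\mathcal E(I')+CL^{-1}\mathcal E(I'').
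\end{equation}
For consecutive unit intervals, each point lies in $O(1)$ of the sets $I'$ and $O(L)$ of the sets $I''$. So \eqref{loc} gives \eqref{win} with $\ell=T+3$ and $\lambda=c\mu^{-\nu}$. With $H=4\ell$, this matches the remaining upper bounds.

Since $\delta$ is bounded, it suffices to prove \eqref{loc} when $\mathcal E(I'')<L$ and $\mathcal E(I')<c_0$. The constant $c_0>0$ is independent of $L$ and is chosen in Step II.

\noindent\textbf{Step I: removing the delayed terms.} Let $Q_0$ be the bounded solution on $\mathbb R$ of
\[
(s+a)(s+1)Q_0=\mu b(\cdot+L),
\]
and let $f_0=Q_0'$. Then $f=(1+R)f_0$, and $|f_0|,|f|,|f'|\le C\mu$ everywhere.

Suppose that $|f(t)|=B\Delta+\Gamma$ with $\Gamma>0$ at some $t\in I+[-T-1,1]$. Then $|\delta-f|\ge\Gamma/2$ on a subinterval of $I''$ of length $c\Gamma/\mu$. Hence $\Gamma^3\le C\mu L$. The identity $f_0-f=-Rf+R^2f_0$ now gives, on $I'$,
\begin{equation}\label{close}
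|f-f_0|\le C\|R\|(\mu L)^{1/3}+C\|R\|^2\mu\le\mu^{-3/5},\qquad|f_0|\le C(\mu L)^{1/3}.
\end{equation}

\noindent\textbf{Step II: slow and fast pieces.} The jumps of $b(\cdot+L)$ cut $I'$ into at most $n:=2N+6/\tau_D+1$ pieces. On each piece, $f_0$ belongs to $\mathcal V=\operatorname{span}(e^{-t},e^{-at})$. Fix a small $\vartheta>0$. Call a piece \emph{long} if its length is at least $\vartheta$, and \emph{short} otherwise.

There is $c_0\in(0,\vartheta^2)$ with the following property. If $\varphi\in\mathcal V$, $\vartheta\le|J|\le3$ and $\int_J\dist(\varphi,\mathcal D)^2\le3c_0$, then $|\varphi|+|\varphi'|\le\vartheta$ on the interval $J$. Indeed, $\mathcal V$ is finite-dimensional and translation invariant, and $\mathcal D$ is bounded. Otherwise a sequence of counterexamples would have a nonzero limit in $\mathcal V$ with values in $\mathcal D$ on $[0,\vartheta]$. This limit would be constant, but the only constant in $\mathcal V$ is zero.

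By \eqref{close}, $\int_{I'}\dist(f_0,\mathcal D)^2\le3c_0$ for large $L$. Hence $|f_0|+|f_0'|\le\vartheta$ on long pieces. Short pieces have total length at most $n\vartheta$, so Cauchy--Schwarz gives
\[
\int_{I'}|f_0|\le(6+nB\Delta)\vartheta .
\]
We fix $\vartheta$ so that $n\vartheta<\min(1,\tau_D)$ and $(8+5nB\Delta)\vartheta<\Delta/8$. In particular, a long piece exists.

Consider $Y=f_0'+(1+a)f_0=\mu b(\cdot+L)-aQ_0$. Its jumps lie in $\mu\mathbb Z$, its derivative between jumps is $-af_0$, and $|Y|\le2\vartheta$ on long pieces. Thus $\dist(Y,\mu\mathbb Z)\le\Delta/8$ throughout $I'$. Using \eqref{close}, every piece is of one of two types:
\[
\text{\emph{slow}: }|Y|\le\Delta/8,\qquad\qquad\text{\emph{fast}: }|f_0'|\ge\mu/2 .
\]
Long pieces are slow, and $f_0$ is monotone on each fast piece.

\noindent\textbf{Step III: matched times, and the case $N\ge3$.} Put $\theta=\mu^{-1/3}$ if $N\ge3$, and $\theta=\Delta/8$ if $N\le2$. Let $\Omega=\{t\in I:\delta\ne0,\ |\delta-f|<\theta\}$. On $I\setminus\Omega$ we have $\delta^2\le C\mu^\nu(\delta-f)^2$. It remains to show that $|\Omega|\le C\mu^\nu\mathcal E(I')$.

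Assume that $\Omega$ is nonempty. On $\Omega$ we have $|f_0-\delta|<2\theta\le\Delta/4$ and $|f|>3\Delta/4$. On a long piece, $|f|\le\Delta/4$. So $|f|$ crosses $[\Delta/4,3\Delta/4]$ within $I'$, at speed at most $C\mu$, which gives
\begin{equation}\label{cross}
\mathcal E(I')\ge c/\mu .
\end{equation}
Wherever $|f_0|\ge3\Delta/4$, we have $|f_0'|\ge\Delta/2$ on pieces of either type. A nonzero element of $\mathcal V$ has at most one critical point. Hence, on each piece, $f_0$ spends time $O(\theta)$ within $2\theta$ of each nonzero level. Thus $|\Omega|\le C\theta$. For $N\ge3$, \eqref{cross} turns this into $|\Omega|\le C\mu^{2/3}\mathcal E(I')$, as required.

\noindent\textbf{Step IV: the cases $N=1,2$.} A point of $\Omega$ lies in a maximal run of short pieces. The run has length at most $n\vartheta<\min(1,\tau_D)$ and is flanked by long pieces of $I'$. Including its endpoints, it contains at most $2N$ jumps of $b(\cdot+L)$. It therefore has at most $2N-1$ pieces.

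At both ends of the run, $|f_0|\le\Delta/8$. On slow pieces, $|f_0'|\le5B\Delta$ wherever $|f_0|\le2B\Delta$. Within this range, the slow pieces of the run move $f_0$ by less than $\Delta/8$ in total. So $f_0$ needs a fast piece to reach the matched value, and a fast piece of the opposite monotonicity to return. For $N=1$ this is impossible, and $\Omega$ is empty.

Let $N=2$. Fast pieces contribute $O(1/\mu)$ to $|\Omega|$, which is at most $C\mathcal E(I')$ by \eqref{cross}. Suppose that the interior of a slow piece $J$ meets $\Omega$. Its run must consist of a fast piece, $J$, and another fast piece. On $J$, $f_0$ has one sign and $\Delta/2\le|f_0|\le2B\Delta$. By monotonicity, the two fast pieces have length $O(1/\mu)$ and contribute $O(1/\mu)$ to $\int f_0$.

Let $Y_-$ and $Y_+$ be the values of $Y$ just before and just after the run. The total jump of $Y$ across the run lies in $\mu\mathbb Z$ and is bounded independently of $L$, so it is zero. Hence $Y_+-Y_-=-a\int_{\rm run}f_0$, and
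\[
\tfrac12a\Delta|J|\le|Y_-|+|Y_+|+C/\mu .
\]
On a long piece $|f|\le\Delta/2$, and so $|f|\le|\delta-f|$. Equivalence of norms on $\mathcal V$, together with \eqref{close}, gives $|Y_\pm|\le C(\mathcal E(I')^{1/2}+\mu^{-3/5})$. Using \eqref{cross} twice,
\[
|J|\le C\mathcal E(I')^{1/2}\le C\mu^{1/2}\mathcal E(I').
\]
Summing over at most $n$ pieces proves \eqref{loc} and completes the proof of Theorem~\ref{main}. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{bank}}
Take $\sigma\equiv2$, $q_s=\eta=0$ and the zero initial state. Let $r[\delta]$ be the residual in mode $2$ under an additive input $\delta$. Let $b$ be piecewise constant, with values in $\{0,\pm1\}$ and compact support in $(L,\infty)$. The solution of Lemma~\ref{io}(ii) with $\eta=0$ vanishes at $t=0$. Adding it shows that the input $Kb$ in mode $2$ gives the same output as the attack-free pattern $2+b$. By \eqref{rob}, $\|r[Kb]\|_2^2\le\epsilon$. The chattering approximation and the finite gain extend this to all $b$ with such support and $|b|\le1$.

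Now let $|b|\le B'$ with $B'\ge1$, and put $r_i=r[iKb/(nB')]$ for $i=0,\dots,n$. At each time, two of these $n+1$ inputs share a minimizing index $j$. Since $\zeta^j$ is affine in the input, extrapolating from these two gives $r[Kb]\le nB'\sum_ir_i$. Hence
\[
\|r[Kb]\|_2\le n(n+1)B'\sqrt\epsilon,
\]
regardless of the length of the support of $b$.

The symbol $K$ is entire and not identically zero, so $K(i\omega)\ne0$ almost everywhere. Thus $K$ maps $C_c(\mathbb R)$ onto a dense subspace of $L^2$. Given $\epsilon'>0$, choose $b_0\in C_c(\mathbb R)$ with $\|\Delta1_{[0,1]}-Kb_0\|_2\le\epsilon'$. Let $\delta$ be the sum of $n'$ late, widely separated translates of $\Delta1_{[0,1]}$. This is a switching attack with $\|\delta\|_2=\Delta\sqrt{n'}$. Comparing it with the corresponding sum of translates of $Kb_0$ gives
\[
\|r[\delta]\|_2\le n(n+1)(1+\|b_0\|_\infty)\sqrt\epsilon+C\epsilon'\sqrt{n'},
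\]
where $C$ depends only on the bank. Letting $n'\to\infty$ in \eqref{sen} gives $\Upsilon_6\le(C\epsilon'/\Delta)^2$. Since $\epsilon'$ is arbitrary, $\Upsilon_6=0$. \hfill$\blacksquare$

\end{document}
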